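# Limits of Risk-Sensitive Equilibria in Concurrent Stopping Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme risk-sensitive equilibria (XRSEs) are obtained by taking the limit of the entropic risk measure as the risk parameter grows. We take the limit of the equilibria instead. In a concurrent stopping game, a *limit payoff* is a limit of payoffs of ε-equilibria for entropic risk, as the risk parameter tends to infinity and ε tends to zero. Strategies may use any amount of memory. Every XRSE payoff is a limit payoff, but limit payoffs always exist, and XRSEs do not.

We first allow a public random signal at each step. The limit payoffs are then exactly the payoffs of *graded equilibria*, a generalisation of XRSEs in which each action has a degree of rarity. They form a finite union of rational polytopes, polynomial memory suffices, and the constrained existence problem is NP-complete for explicitly given games.

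We then remove the signal. The same problem becomes undecidable, already with four risk-averse players and two non-terminal vertices.

## 1 Introduction

In a concurrent game, several players repeatedly choose actions at the same time, until a terminal vertex is reached and rewards are paid. The *constrained existence problem* asks for an equilibrium whose payoffs lie in given intervals. For Nash equilibria it is undecidable [UW11]. Brice, Henzinger and Thejaswini [BHT26] recover decidability in two ways for *stopping* games, which end almost surely. One is to tolerate an error ε. The other is to use XRSEs, in which a pessimist values a lottery by its worst possible outcome, and an optimist by its best. For XRSEs the problem is NP-complete.

XRSEs are motivated by a limit. Under the *entropic risk measure* with parameter β, a risk-averse player values a random reward $X$ at $-\frac1\beta\ln\mathbb E[e^{-\beta X}]$. For a fixed lottery, this tends to the worst possible outcome [BHT25, Theorem 11]. Equilibria, however, change with β. An outcome of probability $e^{-\beta c}$ disappears from the limiting lottery, yet the player still takes it into account, as if its reward were higher by $c$. Supports cannot record this. We therefore ask: *what do the equilibria of increasingly risk-sensitive players converge to, and can the limit be computed?*

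With rewards 0 and 1, the exact entropic equilibria are the Nash equilibria for every β, so nothing simplifies in the limit. We thus combine the two relaxations of [BHT26], and allow a tolerance that vanishes as β grows. Constant factors between probabilities then become invisible. The undecidability proof of [UW11], which tests exact equalities between expected payoffs, no longer applies.

Three lines of earlier work are close to this question. The first is Weinstein's study of normal-form games under extreme risk attitudes, which describes the limiting equilibria of generic two-player games [Wei16]. The second replaces probabilities by their exponents, as in ranking functions [Spo88] and idempotent measures [Aki99]. Radul studies equilibria with max-plus payoffs [Rad26]. The two criteria we use below appear in [AST26], which credits Schipper with deriving them as limits of exponential utility for a single decision. The third is the observation of Brautbar, Kearns and Syed that, for other risk-sensitive preferences, third-party randomisation can restore the existence of equilibria [BKS10]. To our knowledge, the limit has not been determined in games of unbounded duration, nor has its decision problem been studied.

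**Contributions.** We work in concurrent stopping games, with any mixture of risk-averse and risk-seeking players. The answer depends on whether the players observe a public random signal.

With signals, we determine the limit completely (Theorem 14). Limit payoffs are exactly the payoffs of graded equilibria. They form a nonempty finite union of rational polytopes, which the sets of ε-equilibrium payoffs approach at rate $O(\varepsilon+\ln\beta/\beta)$, provided ε is at least a constant times $1/\beta$. The constrained existence problem is NP-complete when transitions are given as a table (Theorem 15). The discussion of [BHT26] asks for further equilibrium notions that are decidable without restricting strategies. Graded equilibria with signals are such a notion. Unlike XRSEs, they always exist, and they distinguish unlikely events from likely ones.

The main difficulty is that plays of length proportional to β matter. There are exponentially many of them, so the rarity of an outcome cannot be read off a single play. We group histories into polynomially many classes by erasing loops, and extract one short path for each player. These paths play the role of the *anchoring* of [BHT25, BHT26].

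Without signals, the problem is undecidable (Theorem 19). The rarity accumulated by each player acts as a real register, and the incentives of four risk-averse players can force three such registers to simulate a counter machine.

**Structure of the paper.** Section 2 defines limit payoffs, and Section 3 introduces graded equilibria. Section 4 treats games with signals, and Section 5 games without. Section 6 lists open questions. Three proofs are given in the appendices.

## 2 Preliminaries

**Games.** We use the model of [BHT26]. A game $\mathcal G$ has a finite set $V$ of vertices, an initial vertex $v_0$, a set $T\subseteq V\setminus\{v_0\}$ of terminals, and a finite set $\Pi$ of players. At a non-terminal vertex $v$, each player $i$ picks an action in a finite set $\mathsf{Av}_i(v)$. The action profile $a$ is made public, and the next vertex is drawn from a distribution $\Delta(v,a)$ with support $\mathsf{Succ}(v,a)$. This is one *step*. A terminal $t$ pays $\mu_i(t)$ to player $i$. All numbers are rational, and $\Delta$ is given as a table.

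Histories and plays record vertices and action profiles, and follow $\mathsf{Succ}$. Strategies may depend on the whole history, and players randomise independently. A *positional* strategy is pure and depends only on the current vertex.

We write $n=|\Pi|$ and $N=|V|$. The largest number of action profiles at a vertex is $A$, the least positive transition probability is $p$, and $R\ge1$ bounds the absolute values of the rewards.

**Signals.** A profile *with signals* also specifies a finite set $S$, and a distribution on $S$ after each non-terminal history. Each step begins by drawing a signal and announcing it. Players act after seeing it, and histories record it. A *situation* is a non-terminal history followed by a signal. No player can alter the signalling rule, which we count as part of $\sigma_{-i}$ for every $i$. A profile is *plain* if $|S|=1$; these are the profiles of [BHT26].

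**Stopping games.** Throughout, every vertex is reachable from $v_0$, and the game is *stopping*: every profile reaches $T$ almost surely. We use the following bound, as in [BHT26].

**Lemma 1.** *Let $\lambda=1-p^N$. From any vertex and under any profile with signals, the play lasts more than $kN$ steps with probability at most $\lambda^k$.*

*Proof.* Every nonempty set of non-terminal vertices contains a vertex at which every action profile has a successor outside the set, since otherwise the players could stay in it forever. So the non-terminal vertices can be ordered so that every action profile has a terminal or earlier successor. Each block of $N$ steps thus ends the play with probability at least $p^N$. ∎

**Risk.** The players are partitioned into *optimists* $O$, with sign $s_i=1$, and *pessimists* $P$, with sign $s_i=-1$. For $\beta>0$, the *payoff* of player $i$ under $\sigma$ is the entropic risk
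$$\mathbb M_i^\beta(\sigma)=\frac{s_i}{\beta}\ln\mathbb E_\sigma\big[e^{s_i\beta\mu_i}\big]\in[-R,R].$$
Risk parameters in any fixed proportions can be handled by rescaling each player's rewards. A profile is a *$(\beta,\varepsilon)$-equilibrium* if no player can raise their payoff by more than ε by deviating.

The extreme risk $\mathbb X_i(\sigma)$ is the least reward that has positive probability if $i\in P$, and the greatest if $i\in O$. An *XRSE* is a plain profile in which no player can raise $\mathbb X_i$ by deviating.

**Definition 2 (Limit payoff).** A vector $z\in\mathbb R^\Pi$ is a *limit payoff* if there are $\beta_\nu\to\infty$, $\varepsilon_\nu\to0$ and $(\beta_\nu,\varepsilon_\nu)$-equilibria $\sigma^\nu$ with $\mathbb M^{\beta_\nu}(\sigma^\nu)\to z$. We write $\mathcal L(\mathcal G)$ for the set of limit payoffs of plain profiles, and $\mathcal L^{\rm sig}(\mathcal G)$ when signals are allowed.

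**Lemma 3.** *We have $\emptyset\ne\mathcal L(\mathcal G)\subseteq\mathcal L^{\rm sig}(\mathcal G)$.*

*Proof.* Fix β. Player $i$ maximises the expectation of $s_ie^{s_i\beta\mu_i}$. Cut the game after $m$ steps, take a Nash equilibrium of this finite game, and extend it arbitrarily. By Lemma 1, the gains from deviating tend to 0 as $m$ grows. The utilities are bounded away from 0, so the gains in $\mathbb M_i^\beta$ also tend to 0. Plain $(\beta,1/\beta)$-equilibria therefore exist for all β, and their payoffs have a limit point. ∎

**Problem 1 (Constrained existence of limit payoffs).** Given a stopping game, a partition $(P,O)$ and $x,y\in\mathbb Q^\Pi$, is there a limit payoff $z$ with $x_i\le z_i\le y_i$ for all $i$?

The problem has one version with signals and one without.

## 3 Graded equilibria

### 3.1 An example

**Example 4.** Two pessimists play a single step, with the following rewards. The row player's reward comes first.

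| | left | right |
|---|---|---|
| **up** | 2, 0 | 0, 2 |
| **down** | 1, 2 | 2, 1 |

There is no XRSE. Each player can secure 1, so in an XRSE no reward 0 is possible, and the row player always plays down. The column player can then secure 2, so she always plays left. But then the row player gains by playing up.

For each β there is an exact equilibrium, in which up and right each have probability $1/(e^\beta+2)$. Its payoffs tend to $(1,1)$. The column player receives 2 with probability tending to 1. She values the profile at about 1 because she receives 0 with probability about $e^{-\beta}$.

XRSEs miss limit payoffs in turn-based games too. Let an indifferent player decide whether a pessimist receives 0 or 1. Choosing 0 with probability $e^{-\beta c}$ gives the pessimist the limit payoff $c$, for any $c\in(0,1)$.

### 3.2 Definitions

A *cost function* on a finite set is a map into $[0,\infty]$ with minimum 0. Cost $c$ stands for a probability of order $e^{-\beta c}$.

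A *graded profile* $\kappa$ is defined like a profile with signals, with cost functions in place of distributions. For a finite play $\pi$, let $\mathrm{cost}(\pi)$ be the total cost of its signals and actions. Let $\mathrm{cost}_{-i}(\pi)$ be the same sum without the actions of $i$. Chance transitions cost nothing.

**Definition 5 (Graded equilibrium).** The *payoff* $Y_i$ and the *deviation value* $D_i$ of a graded profile are
$$Y_i=\sup_\pi\big(\mu_i(\pi)-\mathrm{cost}(\pi)\big),\qquad D_i=\sup_\pi\big(\mu_i(\pi)-\mathrm{cost}_{-i}(\pi)\big)\qquad(i\in O),$$
$$Y_i=\inf_\pi\big(\mu_i(\pi)+\mathrm{cost}(\pi)\big),\qquad D_i=\sup_\tau\inf_{\pi\sim\tau}\big(\mu_i(\pi)+\mathrm{cost}_{-i}(\pi)\big)\qquad(i\in P).$$
Here $\pi$ ranges over finite plays, $\tau$ over pure strategies of $i$, and $\pi\sim\tau$ means that $\pi$ is compatible with $\tau$. The profile is a *graded equilibrium* if $D_i\le Y_i$ for all $i$.

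We always have $Y_i\le D_i$; for a pessimist, let $\tau$ play actions of cost 0. A graded profile has *depth at most $m$* if the values $Y_i$ for $i\in O$ and $D_i$ for $i\in P$ do not change when only plays of at most $m$ steps are considered.

In Example 4, give cost 1 to up and right, and cost 0 to down and left. This is a graded equilibrium with payoff $(1,1)$.

### 3.3 From graded profiles to strategy profiles

**Lemma 6 (App. A.1).** *For every graded profile there are profiles $\sigma^\beta$, with the same signals and memory, and a function $e(\beta)\to0$ such that, for every $i$,*
$$Y_i-e(\beta)\le\mathbb M^\beta_i(\sigma^\beta)\le\sup_\tau\mathbb M_i^\beta(\sigma^\beta_{-i},\tau)\le D_i+e(\beta).$$
*If the depth is at most $m$, we can take $e(\beta)=C(m+1)/\beta$, where $C$ depends only on the game and the number of signals.*

**Corollary 7.** *The payoff of a graded equilibrium lies in $\mathcal L^{\rm sig}(\mathcal G)$, and in $\mathcal L(\mathcal G)$ if the equilibrium is plain. The payoff of every XRSE lies in $\mathcal L(\mathcal G)$.*

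*Proof.* The first statement follows from Lemma 6. Given an XRSE $\sigma$, give cost 0 to the actions in its supports and cost ∞ to the others. Then $Y_i=\mathbb X_i(\sigma)$, and $D_i$ is the best extreme risk that $i$ can obtain by deviating. ∎

## 4 An exact algorithm with public signals

### 4.1 Punishments and safe vertices

**Lemma 8 (App. B.1).** *One can compute in polynomial time numbers $\mathsf{val}_i(v)$, equal to $\mu_i(v)$ at terminals, with the following properties.*

*(a) Let $j$ be an optimist. The others have a positional profile under which every finite play from $v$ pays $j$ at most $\mathsf{val}_j(v)$. By playing uniformly at random from $v$, player $j$ receives at least $\mathsf{val}_j(v)$ with probability at least $(p/A)^N$, whatever the others do.*

*(b) Let $i$ be a pessimist. He has a positional strategy under which every finite play from $v$ pays him at least $\mathsf{val}_i(v)$. If the signal is kept constant, each of his pure strategies from $v$ is compatible with a play of at most $N$ steps that pays him at most $\mathsf{val}_i(v)$.*

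Fix a target payoff $z$. Once enough cost has accumulated, outcomes that would otherwise upset the target become harmless. We record accumulated costs in a *load* $d\in\mathbb R^\Pi$. For a pessimist, $d_k$ stands for the total cost so far. For an optimist it leaves out her own costs, which she can avoid by deviating.

**Definition 9 (Safe vertex).** A vertex is *$(z,d)$-safe* if it belongs to a set $W\subseteq V$ such that:

- **(S1)** every terminal $t\in W$ satisfies $s_k(\mu_k(t)-z_k)\le d_k$ for all players $k$;
- **(S2)** every non-terminal $u\in W$ has an action profile $b$ with $\mathsf{Succ}(u,b)\subseteq W$, such that $\mathsf{val}_j(w)-z_j\le d_j$ for every optimist $j$, every action $b_j'$ and every $w\in\mathsf{Succ}(u,(b_{-j},b'_j))$.

Safety is preserved when $d$ increases. We write $d+\delta$ for the load obtained by adding δ to every coordinate.

### 4.2 Certificates

Safety keeps each pessimist's payoff at least $z_i$, and each optimist's deviation value at most $z_i$. The opposite inequalities are witnessed by one path per player.

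**Definition 10 (Anchor).** Let $\delta\ge0$. A *δ-anchor* for player $i$ at $z$ consists of:

- a play $u_0,a^0,u_1,\dots,a^{\ell-1},u_\ell$ from $u_0=v_0$ to a terminal, without signals and with no repeated vertex;
- real numbers $c_0,\dots,c_\ell$;
- cost functions $\kappa_k^r$ on $\mathsf{Av}_k(u_r)$, for all $k\in\Pi$ and $r<\ell$.

The cost functions take finite values, with one exception: if $i$ is a pessimist, then $\kappa_i^r$ is 0 on $a_i^r$ and ∞ elsewhere. Put $\kappa^r(a)=\sum_k\kappa^r_k(a_k)$, and let $\kappa^r_{-k}(a)$ be this sum without player $k$. For a profile $a$ of finite cost, define the load $d^{r,a}$ by
$$d_k^{r,a}=c_r+\kappa^r(a)\quad(k\in P),\qquad d_j^{r,a}=c_r+\kappa^r_{-j}(a)-\sum_{r'<r}\kappa_j^{r'}(a_j^{r'})\quad(j\in O).$$
We require the following, for all $r<\ell$.

- **(A1)** We have $c_0\ge0$ and $c_{r+1}\ge c_r+\kappa^r(a^r)$.
- **(A2)** For each $a$ of finite cost, every $w\in\mathsf{Succ}(u_r,a)$ is $(z,d^{r,a}+\delta)$-safe.
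- **(A3)** We have $s_i(\mu_i(u_\ell)-z_i)\ge c_\ell-\delta$.
- **(A4)** If $i\in P$, then for each $a_i\in\mathsf{Av}_i(u_r)$ there are $a_{-i}$ and $w\in\mathsf{Succ}(u_r,a)$ with $\mathsf{val}_i(w)+c_r+\kappa^r_{-i}(a)\le z_i+\delta$.

The vector $z$ has a *δ-certificate* if $v_0$ is $(z,0+\delta)$-safe and every player has a δ-anchor at $z$. A *certificate* is a 0-certificate.

**Lemma 11.** *The set $Z$ of pairs $(z,\delta)$ such that $z$ has a δ-certificate is a finite union of closed rational polyhedra.*

*Proof.* Fix the discrete data:

- the plays;
- an action of cost 0 for each cost function;
- a set $W$, with its profiles $b$, for each safety requirement;
- the choices of $a_{-i}$ and $w$ in (A4).

The remaining conditions are non-strict rational linear inequalities in $z$, δ, the numbers $c_r$ and the finite costs. A projection of a closed rational polyhedron is again one. ∎

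### 4.3 From certificates to graded equilibria

**Lemma 12.** *If $z$ has a certificate, then it is the payoff of a graded equilibrium with $n+1$ signals, $O(nNA)$ memory states and depth at most $2N$.*

*Proof.* The signals are ⊥ and the names of the players. To *prescribe* an option is to give it cost 0, and all other options cost ∞.

**The profile.** There are four kinds of modes.

- The *safe mode with load $d$* is entered at a $(z,d)$-safe vertex. It prescribes ⊥ and the profiles $b$ of (S2). If a single optimist deviates, she is punished.
- To *punish an optimist*, prescribe ⊥ and the profile of Lemma 8(a).
- To *punish a pessimist*, prescribe ⊥ and give every action cost 0.
- In *position $(i,r)$*, the players use the cost functions $\kappa^r_k$ of the anchor of $i$.

At the first step, the signal ⊥ costs 0 and starts the safe mode with load 0. The signal $i$ costs the number $c_0$ of the anchor of $i$, and leads to position $(i,0)$.

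Suppose that $a$ is played in position $(i,r)$ and leads to $w$. If $a$ has infinite cost, then $i$ is a pessimist who has deviated, and he is punished. If $(a,w)=(a^r,u_{r+1})$ and $r+1<\ell$, two signals have finite cost at the next step. The signal $i$ costs $c_{r+1}-c_r-\kappa^r(a^r)$ and leads to position $(i,r+1)$. The signal ⊥ costs 0. After this ⊥, and in all remaining cases, the safe mode with load $d^{r,a}$ starts, which (A2) allows. The behaviour after any other choice of infinite cost is irrelevant.

The cost accumulated on entering position $(i,r)$ is exactly $c_r$. Hence, on entering a safe mode, $d_k$ is the cost so far for $k\in P$, and $d_j$ is the cost so far of everything but $j$'s actions for $j\in O$.

**Pessimists.** A finite play of finite cost involves no punishment, and ends at a terminal that is safe for its load. By (S1), $Y_i\ge z_i$ for every pessimist $i$.

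Now fix a pure strategy of $i$, and consider his own anchor. If the strategy follows the anchor to its end, that play has $\mu_i+\mathrm{cost}_{-i}\le z_i$ by (A1) and (A3). Otherwise it first departs at some position $(i,r)$, with an action $a_i$. Take $a_{-i}$ and $w$ from (A4), and continue at no cost with the play given by Lemma 8(b). Again $\mu_i+\mathrm{cost}_{-i}\le z_i$. These plays have at most $2N$ steps, and they show $D_i\le z_i$.

**Optimists.** Let $j$ be an optimist, and consider a finite play with finite $\mathrm{cost}_{-j}$. It leaves the anchors with a load satisfying $d_j=\mathrm{cost}_{-j}$. If $j$ then complies, (S1) gives $\mu_j\le z_j+d_j$. If she deviates, (S2) and Lemma 8(a) give the same bound. So $D_j\le z_j$. The play along her own anchor gives $Y_j\ge z_j$, by (A1) and (A3).

As $Y\le D$, we conclude that $Y=D=z$. There are $O(nNA)$ modes. ∎

### 4.4 From equilibria to certificates

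The next lemma is the core of this section. It makes no assumption on memory or on the number of signals.

**Lemma 13 (App. B.2).** *There are constants $\beta_0$ and $C$, depending only on the game, with the following property. For $\beta\ge\beta_0$ and $0\le\varepsilon\le1$, the payoff of every $(\beta,\varepsilon)$-equilibrium with signals has a δ-certificate, where $\delta=\varepsilon+C\ln\beta/\beta$.*

*Proof sketch.* Only the first $O(\beta)$ steps matter. We summarise a situation by its *trace*: the path left after erasing loops, annotated with times and rounded costs. The number of traces is polynomial in β, so summing over traces changes exponents by only $O(\ln\beta/\beta)$. A pessimist can deviate by leaving at each trace where (A4) fails. This deviation is not profitable, so some trace satisfies (A4) all along and carries enough probability for (A3). That trace is his anchor. The numbers $c_r$ are the exponents of the probabilities of its prefixes. ∎

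### 4.5 The limit

**Theorem 14.** *In a concurrent stopping game, the following are equivalent for $z\in\mathbb R^\Pi$:*

1. *$z\in\mathcal L^{\rm sig}(\mathcal G)$;*
2. *$z$ has a certificate;*
3. *$z$ is the payoff of a graded equilibrium with signals.*

*In (3), $n+1$ signals and $O(nNA)$ memory states suffice. The set $\mathcal L^{\rm sig}(\mathcal G)$ is a nonempty finite union of rational polytopes.*

*Moreover, there is a constant $C$, depending on the game, such that for all large β and all $\varepsilon\in[C/\beta,1]$, the set of payoffs of $(\beta,\varepsilon)$-equilibria with signals is within Hausdorff distance $C(\varepsilon+\ln\beta/\beta)$ of $\mathcal L^{\rm sig}(\mathcal G)$.*

*Proof.* Lemma 13 and the closedness of $Z$ give (1)⇒(2). Lemma 12 gives (2)⇒(3), and Corollary 7 gives (3)⇒(1). So $\mathcal L^{\rm sig}(\mathcal G)$ is the section of $Z$ at $\delta=0$. It is bounded, and it is nonempty by Lemma 3.

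By Lemmas 12 and 6, each of its points is within $O(1/\beta)$ of the payoff of a $(\beta,O(1/\beta))$-equilibrium, uniformly in the point.

Conversely, by Lemma 13 it suffices to show that $(z,\delta)\in Z$ and $z\in[-R,R]^\Pi$ imply that $z$ is within $O(\delta)$ of the section. We may assume δ small. On a polyhedron of $Z$ that misses $\delta=0$, the minimum of δ is positive, so we can ignore that polyhedron. For the others we apply Hoffman's bound [Hof52]: the distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Here the only violated inequality is $\delta\le0$. ∎

### 4.6 Algorithm and hardness

**Theorem 15.** *With signals, the constrained existence problem of limit payoffs in stopping games given by their transition table is NP-complete. It is NP-hard already with three pessimists and one non-terminal vertex.*

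*Proof.* **Membership.** Guess the discrete data listed in the proof of Lemma 11. There are $O(nNA)$ safety requirements, and $A$ is at most the size of the table, so the data have polynomial size. Add the constraints $\delta=0$ and $x\le z\le y$, and solve the resulting linear program. Theorem 14 gives correctness.

**Hardness.** Take a propositional formula in conjunctive normal form. Player 1 either stays or names a clause. Players 2 and 3 each name a literal. The rewards are as follows.

- Player 1 receives 0 if he stays, or if both others name the same literal and it belongs to his clause. Otherwise he receives 1.
- Player 2 receives 0 if player 1 stays and the two literals are not opposite. Otherwise she receives −1.
- Player 3 always receives 0.

We ask for the limit payoff 0.

Given a satisfying assignment, let player 1 stay, and let the others choose uniformly among the true literals. This is an XRSE with payoff 0, so Corollary 7 applies.

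Conversely, take a 0-anchor for player 1 at $z=0$. His rewards are non-negative, so (A1) and (A3) force $c_0=0$. Let $L_2$ and $L_3$ be the literals of cost 0 for players 2 and 3. By (A2), applied to player 2's reward, no literal of $L_2$ is opposite to one of $L_3$. By (A4), every clause meets $L_2\cap L_3$. Hence the formula is satisfiable. ∎

## 5 Undecidability without signals

In Lemma 12, a loop can be replaced by a rare signal. Without signals, the players must produce rarity themselves, and it matters how much each of them has produced.

### 5.1 Counter machines as linear constraints

A two-counter machine has states $1,\dots,Q$. It starts in state $Q$, assumed non-halting, with both counters at 0. Each non-halting state either increments a counter, or tests a counter and decrements it if it is positive. It is undecidable whether such a machine runs forever [Min67].

We simulate the machine by a piecewise linear map, a classical idea [KCG94]. Let $K=2Q+1$. The *code* of the configuration $(q,m_1,m_2)$ at scale $t>0$ is
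$$t\cdot\Big(\frac{2q+2^{-m_1}}{K},\ 2^{-m_2},\ 1\Big).$$
Let $x^r$ be the code of the $r$-th configuration of the run, if there is one, at scale $K^{1-r}$. Then $x^1=(1,1,1)$, and
$$0<x_k^{r+1}\le x_k^r\le K^{1-r}.$$
The middle inequality holds because the first coordinate lies in $(2t/K,t]$, and $2^{-m_2}$ at most doubles while $t$ is divided by $K\ge3$.

A *term* is 0, a real variable, or the negative of a variable. A *sum constraint* requires three terms to have a non-negative sum. A *clause* requires at least one term in a given nonempty set to be non-positive.

**Lemma 16.** *One can compute an integer $B$ and a finite system Σ of sum constraints and clauses, over variables that include $X_k$ and $X'_k$ for $k=1,2,3$, such that:*

*(i) every solution has $0\le X'_k\le X_k$, and if moreover all $X_k\le1$, then all its values lie in $[-B,B]$;*

*(ii) if $x^r$ is defined, then Σ has a solution with $X=x^r$ if and only if $x^{r+1}$ is defined, and every such solution has $X'=x^{r+1}$.*

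*Proof.* Consider a transition from $q$ to $q'$. Put $U_1=KX_1-2qX_3$ and $U_2=X_2$, and define $U'_1,U'_2$ likewise from $X'$ and $q'$. When $X$ is a code:

- the state is $q$ if and only if $0\le U_1\le X_3$;
- in that case, counter $h$ is zero if and only if $U_h=X_3$, and positive if and only if $2U_h\le X_3$.

The update is $KX_3'=X_3$, together with $KU'_h=U_h$, $2KU_h'=U_h$ or $KU'_h=2U_h$, according to whether counter $h$ is kept, incremented or decremented.

Take the disjunction over all transitions, conjoin $0\le X'_k\le X_k$, and pass to conjunctive normal form. Each atom says that an integer linear form in $X,X'$ is non-positive. Compute these forms by repeated additions, using auxiliary variables. An equation $U=\xi+\xi'$ between terms amounts to two sum constraints. Every variable is then a fixed linear form in $X,X'$, which gives $B$. ∎

We add to Σ the trivial constraints $\xi+(-\xi)+0\ge0$, for every term ξ including 0.

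### 5.2 The game

There are four pessimists: players 1, 2, 3, and a *guard*, who has only one action. When $k\in\{1,2,3\}$ is given, $i$ and $j$ denote the other two of these players.

The non-terminal vertices are $v_0$ and $v_1$. At both, the profile (go, go, go) leads to $v_1$ or to a terminal $t_*$, each with probability ½. At $t_*$, the guard receives −6 and the others receive 1. Every other profile leads to a terminal of its own. The game is therefore stopping.

**At $v_0$.** Player $k$ can rest, go or challenge. At the terminals other than $t_*$, the guard receives 0. Player $k$ receives 0 if he rests, −4 if he challenges and both others go, and 1 otherwise.

**Actions at $v_1$.** Player $k$ has *numeric* actions, each with a term and an offset $o(a)$:

| action | term | offset |
|---|---|---|
| $[\xi]$, for each term ξ | ξ | $B$ |
| rest | $-X_k$ | 0 |
| go | $-X'_k$ | 0 |

He can also *exit*, or make a *challenge*. A challenge is a set of pairs $(a_i,a_j)$ of numeric actions of the other two players. The available challenges are:

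- the singleton $\{(a_i,a_j)\}$, whenever the two terms are opposite (0 is opposite to itself);
- for each clause, the set of pairs $([\xi],[0])$ with ξ in the clause.

**Rewards at $v_1$.** After a profile $a$ other than (go, go, go), the guard receives:

- $-9$ if some $a_k$ is not numeric;
- $-9-o(a_1)-o(a_2)-o(a_3)$ if the three terms form a sum constraint of Σ, in some order;
- 0 otherwise.

Player $k$ receives:

- $-6$ if somebody exits, or if $a_k$ is numeric and different from go;
- $-6-o(a_i)-o(a_j)$ if $a_k$ is a challenge that contains $(a_i,a_j)$;
- 1 otherwise.

**The registers.** The non-terminal histories are $h_0,h_1,\dots$, where $h_r$ consists of $r$ steps of (go, go, go). A plain graded profile is thus a family of cost functions $\kappa_k^r$. For $r\ge1$, we say that it is *correct at $r$* if $x^r$ is defined and
$$\sum_{r'<r}\kappa^{r'}_k(\mathrm{go})=3-x_k^r\qquad(k=1,2,3).$$
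In that case, put $y_k(a)=\kappa_k^r(a)-x^r_k-o(a)$ for each numeric action $a$ of player $k$.

Consider a play that ends from $h_r$ with a profile $a$ other than (go, go, go). If the terms of $a$ form a sum constraint, then
$$\mu_{\rm guard}+\mathrm{cost}=y_1(a_1)+y_2(a_2)+y_3(a_3).\tag{1}$$
If $a_k$ is a challenge containing $(a_i,a_j)$, then
$$\mu_k+\mathrm{cost}_{-k}=y_i(a_i)+y_j(a_j).\tag{2}$$
The guard will enforce lower bounds through (1), and the challenges upper bounds through (2).

### 5.3 If the machine runs forever

**Lemma 17.** *If the machine runs forever, then $0\in\mathcal L(\mathcal G)$.*

*Proof.* Fix $f\ge1$ and put $\delta=x^f_1+x^f_2+x^f_3$. Define a plain graded profile as follows.

- At $h_0$, rest costs 0, go costs 2, and challenging costs ∞.
- At $h_r$ with $1\le r<f$, take a solution of Σ with $X=x^r$ and $X'=x^{r+1}$. A numeric action $a$ of player $k$ costs $x_k^r+o(a)$ plus the value of its term. All other actions cost ∞.
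- From $h_f$ on, exit costs 0 and all other actions cost ∞.

By Lemma 16, these costs are non-negative. At $h_r$ with $1\le r<f$, rest costs 0, go costs $x_k^r-x_k^{r+1}$, and $y_k(a)$ is the value of the term of $a$. The profile is correct at $1,\dots,f$.

**The guard.** Plays ending in $t_*$ cost at least 6. The only play of finite cost that ends from $h_f$ costs $9-\delta$ and pays him −9. The other plays of finite cost pay him 0, or satisfy $\mu_{\rm guard}+\mathrm{cost}\ge0$ by (1). Since everybody may rest at $h_0$, we get $-\delta\le Y_{\rm guard}=D_{\rm guard}\le0$.

**Player $k$.** Plays of finite cost contain no challenge. They either pay him at least 0, or cost at least 6 and pay him −6. So $Y_k\ge0$.

Fix a pure strategy of $k$. Let $r$ be the first step at which it does not go, or $r=f$ if it goes at all steps before $f$. We exhibit a compatible play with $\mu_k+\mathrm{cost}_{-k}\le0$.

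If $r=0$, let the others rest if he rests, and go if he challenges. If $r\ge1$, the others have paid at most 6 to reach $h_r$. For $r=f$, let them exit, which pays him −6. For $r<f$, if he does not challenge, let them rest, which also pays him −6. If he challenges, his challenge contains a pair for which (2) is non-positive, because we chose a solution of Σ. Hence $D_k\le0$.

By Lemma 6, for all large β there is a plain $(\beta,2\delta)$-equilibrium whose payoffs are within $2\delta$ of 0. Finally, $\delta\to0$ as $f\to\infty$. ∎

### 5.4 If 0 is a limit payoff

**Lemma 18.** *If $0\in\mathcal L(\mathcal G)$, then the machine runs forever.*

*Proof.* Take plain $(\beta_\nu,\varepsilon_\nu)$-equilibria $\sigma^\nu$ as in Definition 2. After a diagonal extraction, all the limits
$$\kappa_k^r(a)=\lim_\nu-\frac1{\beta_\nu}\ln\sigma^\nu_k(h_r)(a)$$
exist in $[0,\infty]$. They form a plain graded profile with two properties.

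- **(F1)** Every finite play has $\mu_{\rm guard}+\mathrm{cost}\ge0$. Indeed, that play contributes one summand to $\mathbb E[e^{-\beta_\nu\mu_{\rm guard}}]$, and the guard's payoff tends to 0.
- **(F2)** If player $k$ goes $r$ times and then makes a given challenge, some compatible play has $\mu_k+\mathrm{cost}_{-k}\le0$. Indeed, only finitely many plays are compatible with this deviation. Its payoff therefore tends to their minimum of $\mu_k+\mathrm{cost}_{-k}$, and this limit is at most 0.

We prove by induction that the profile is correct at every $r\ge1$. In particular, every $x^r$ is defined.

At $h_0$, (F1) applied to $t_*$ shows that the three costs of go sum to at least 6. By (F2), any two of them sum to at most 4. So each equals 2, and the profile is correct at 1. Now assume that it is correct at $1,\dots,r$, and write $x=x^r$.

**Non-numeric actions are costly.** Complete a non-numeric action at $h_{r'}$, for $1\le r'\le r$, with actions of cost 0. By (F1), it costs at least $x_1^{r'}+x_2^{r'}+x_3^{r'}>0$. Hence a play in which $i$ or $j$ exits at $h_{r'}$ satisfies
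$$\mu_k+\mathrm{cost}_{-k}\ge-6+(6-x_i^{r'}-x_j^{r'})+(x_1^{r'}+x_2^{r'}+x_3^{r'})=x_k^{r'}>0.$$

**The tests hold.** The play given by (F2) for a challenge at $h_r$ thus involves no exit. It does not pay 1 to player $k$ either. By (2), every challenge therefore contains a pair with
$$y_i(a_i)+y_j(a_j)\le0.\tag{3}$$
Every numeric action occurs in a singleton challenge, so all the values $y_k(a)$ are finite. By (F1) and (1), every profile other than (go, go, go) whose terms form a sum constraint satisfies
$$y_1(a_1)+y_2(a_2)+y_3(a_3)\ge0.\tag{4}$$

**The costs solve Σ.** The three numbers $y_k([0])$ have non-positive pairwise sums by (3), and a non-negative total by (4). So all three are 0.

Let $a_i$ and $a_j$ have opposite terms. Applying (3) to this pair, and (4) with $a_k=[0]$, gives $y_i(a_i)=-y_j(a_j)$.

Now take two numeric actions with the same term ξ. Compare both with the action $[-\xi]$ of a player who owns neither. This shows that $y_k(a)$ depends only on the term of $a$, and that opposite terms receive opposite values. We obtain a valuation of the variables. It satisfies the sum constraints by (4), and the clauses by (3).

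**The solution starts from $x$.** In this solution,
$$X_k=x_k-\kappa^r_k(\mathrm{rest})\le1,\qquad X'_k=x_k-\kappa^r_k(\mathrm{go}).$$
By Lemma 16(i), go costs at least as much as rest, and each action $[\xi]$ costs at least $x_k>0$. Non-numeric actions also have positive cost. Some action costs 0, so rest does. Hence $X=x$.

By Lemma 16(ii), $x^{r+1}$ is defined and equals $X'$. Thus $\kappa_k^r(\mathrm{go})=x_k^r-x_k^{r+1}$, and the profile is correct at $r+1$. ∎

### 5.5 Conclusion

**Theorem 19.** *Without signals, the constrained existence problem of limit payoffs in concurrent stopping games is undecidable. This holds with four pessimists, two non-terminal vertices, and the constraint $z=0$.*

*Proof.* The game is computable from the machine. By Lemmas 17 and 18, we have $0\in\mathcal L(\mathcal G)$ if and only if the machine runs forever. ∎

## 6 Discussion

Taking the limit of equilibria gives a larger set of payoffs than taking the limit of the risk measure, and one that is never empty. With a public signal, deciding constraints on this set has the same complexity as for XRSEs. Without one, it is undecidable.

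Our results have two limitations. They rely on the stopping hypothesis, which bounds the relevant horizon by $O(\beta)$. They also rely on the vanishing tolerance: for limits of exact equilibria, Theorem 14 gives only an outer bound.

Several questions remain open without signals. Our reduction uses four players and simultaneous moves, so it leaves open the cases of two or three players and of turn-based games. It also uses registers that tend to 0, so it does not settle the approximate problem, with ε fixed and β tending to infinity. Finally, we do not know whether every point of $\mathcal L(\mathcal G)$ is a limit of payoffs of plain graded profiles with $D-Y\to0$.

## A Appendix for Section 3

### A.1 Proof of Lemma 6

Let $b=\max(|S|,A)$. Choose $\eta\in(0,1/(2b)]$ so small that $\gamma=(1-b\eta)^{-(n+1)}$ satisfies $\gamma^N\lambda<1$. By Lemma 1, $\mathbb E[\gamma^{|\pi|}]$ is bounded by a constant $C_0$ under every profile, where $|\pi|$ is the number of steps.

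For each cost function, select a default option of cost 0. In $\sigma^\beta$, every other option of cost $c$ has probability $\eta e^{-\beta c}$, and the default has the remaining probability. In an auxiliary profile $\sigma^\circ$, every non-default option has probability η.

An option of cost $c$ then has probability at least $\eta e^{-\beta c}$ under $\sigma^\beta$. That probability is also at most $e^{-\beta c}/(1-b\eta)$ times its probability under $\sigma^\circ$. So every finite play satisfies
$$(p\eta^{n+1})^{|\pi|}e^{-\beta\,\mathrm{cost}(\pi)}\le\mathbb P_{\sigma^\beta}(\pi)\le\gamma^{|\pi|}e^{-\beta\,\mathrm{cost}(\pi)}\,\mathbb P_{\sigma^\circ}(\pi).$$
If player $i$ uses a strategy $\tau$ in both profiles, the upper bound holds with $\mathrm{cost}_{-i}$. So does the lower bound, when $\tau$ is pure and $\pi\sim\tau$.

Summing the upper bound over all finite plays gives
$$\mathbb M_i^\beta(\sigma^\beta)\ge Y_i-\frac{\ln C_0}\beta\quad(i\in P),\qquad\mathbb M^\beta_i(\sigma^\beta_{-i},\tau)\le D_i+\frac{\ln C_0}\beta\quad(i\in O).$$

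Let $Y_i^m$ and $D_i^m$ be defined using only plays of at most $m$ steps, and put $C_1=-\ln(p\eta^{n+1})$. Applying the lower bound to a single play gives
$$\mathbb M_i^\beta(\sigma^\beta)\ge Y^m_i-\frac{C_1m}\beta\quad(i\in O),\qquad\mathbb M^\beta_i(\sigma^\beta_{-i},\tau)\le D^m_i+\frac{C_1m}\beta\quad(i\in P).$$
The second inequality is first obtained for pure $\tau$. It extends to all $\tau$ because, over $m$ steps, every strategy is a finite mixture of pure ones. This proves the statement for finite depth.

In general, $Y_i^m\to Y_i$ for an optimist. For a pessimist, let $c>D_i$. Each pure strategy is compatible with a finite play satisfying $\mu_i+\mathrm{cost}_{-i}<c$. Compatibility with a finite play is an open condition on the compact space of pure strategies, so finitely many such plays suffice. Hence $D_i^m\to D_i$. Letting $m$ grow with $m/\beta\to0$ concludes the proof. ∎

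## B Appendix for Section 4

### B.1 Proof of Lemma 8

(a) For each reward $c$ of player $j$, run the following procedure. Delete the terminals with $\mu_j>c$. Then repeatedly delete any non-terminal vertex at which, for every $a_{-j}$, some $a_j$ has a deleted successor. Let $\mathsf{val}_j(v)$ be the least $c$ for which $v$ survives.

At each vertex $v$, the others play a profile witnessing that $v$ survives for $c=\mathsf{val}_j(v)$. Then $\mathsf{val}_j$ never increases along a play, which proves the first claim.

The second claim is trivial if $\mathsf{val}_j(v)$ is the least reward. Otherwise, $v$ is deleted for the next lower reward. From a deleted non-terminal vertex, uniform play moves to a vertex deleted earlier with probability at least $p/A$. So it reaches a deleted terminal with probability at least $(p/A)^N$.

(b) Delete the terminals with $\mu_i<c$. Then repeatedly delete any non-terminal vertex at which, for every $a_i$, some $a_{-i}$ has a deleted successor. Let $\mathsf{val}_i(v)$ be the greatest reward $c$ for which $v$ survives. The witnessing actions never let $\mathsf{val}_i$ decrease.

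If $\mathsf{val}_i(v)$ is the greatest reward, Lemma 1 provides the required play. Otherwise, follow the deletion order for the next higher reward. ∎

### B.2 Proof of Lemma 13

Let $\sigma$ be a $(\beta,\varepsilon)$-equilibrium with payoff $z$. All constants below depend only on the game, and β is large. We write $F\,a\,w$ for the set of extensions of members of $F$ by the action profile $a$ and the vertex $w$.

**Smoothing.** Modify $\sigma$ so that, in every situation, each player plays uniformly with probability $e^{-3R\beta}$. The expected number of steps is bounded by Lemma 1. By coupling, the distribution of the terminal changes by $O(e^{-3R\beta})$, with or without a unilateral deviation. Each expectation of $e^{\pm\beta\mu_k}$ is at least $e^{-R\beta}$ and changes by $O(e^{-2R\beta})$, hence by a factor of at most 2.

From now on, $\sigma$ is the modified profile and $\mathbb P=\mathbb P_\sigma$. Put $\omega_k(t)=e^{\beta s_k(\mu_k(t)-z_k)}\le e^{2R\beta}$. For every deviation $\tau$,
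$$\tfrac12\le\mathbb E_\sigma[\omega_k]\le2\quad(k\in\Pi),\tag{5}$$
$$\mathbb E_{\sigma_{-j},\tau}[\omega_j]\le2e^{\beta\varepsilon}\quad(j\in O),\qquad\mathbb E_{\sigma_{-i},\tau}[\omega_i]\ge\tfrac12e^{-\beta\varepsilon}\quad(i\in P).\tag{6}$$

**Claim 20 (Likely vertices are safe).** *Let $F$ be a set of histories of $m$ steps that end in $v$, with $\mathbb P(F)>0$, and let $d$ be a load. Assume that:*

- *$\mathbb P(F)\ge e^{-\beta d_k}$ for each pessimist $k$;*
- *each optimist $j$ has a strategy $\tau_j$ with $\mathbb P_{\sigma_{-j},\tau_j}(h)\ge e^{-\beta d_j}\,\mathbb P(h\mid F)$ for all $h\in F$.*

*Then $v$ is $(z,d+\varepsilon+O(1/\beta))$-safe.*

*Proof.* Let $x(u)$ be the maximum, over $m'\ge m$, of the probability given $F$ that the vertex reached after exactly $m'$ steps is $u$. Put $\rho=p/(2A)$. For some $s\in\{0,\dots,N\}$, the interval $[\rho^{s+1},\rho^s)$ contains no value $x(u)$. Let $W=\{u:x(u)\ge\rho^s\}$. It contains $v$, since $x(v)=1$.

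Let $t\in W$ be a terminal. For a pessimist $k$, (5) gives $e^{-\beta d_k}\rho^N\omega_k(t)\le2$. An optimist $j$ can follow $\tau_j$ for $m$ steps and $\sigma_j$ afterwards, so (6) gives $e^{-\beta d_j}\rho^N\omega_j(t)\le2e^{\beta\varepsilon}$. Taking logarithms yields (S1).

Let $u\in W$ be non-terminal. Choose $m'$ attaining $x(u)$, and let $b$ be the most likely action profile given $F$ and a visit to $u$ at that time. Every $w\in\mathsf{Succ}(u,b)$ has $x(w)\ge\rho^sp/A\ge\rho^{s+1}$, so $w\in W$.

Now let $j$ be an optimist and $w\in\mathsf{Succ}(u,(b_{-j},b_j'))$. Let her follow $\tau_j$ for $m$ steps and $\sigma_j$ until time $m'$. She then plays $b'_j$ if she is at $u$, and plays uniformly afterwards. By Lemma 8(a) and (6),
$$e^{-\beta d_j}\,\rho^{N+1}\,(p/A)^N\,e^{\beta(\mathsf{val}_j(w)-z_j)}\le2e^{\beta\varepsilon}.$$
This yields (S2). ∎

Taking $F=\{v_0\}$ and $d=0$ gives the safety of $v_0$. It remains to build an anchor for each player.

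**Traces.** By Lemma 1, we can choose $H=O(\beta)$ so that, under any profile, plays of more than $H$ steps contribute at most $e^{-\beta\varepsilon}/8$ to the expectation of any $\omega_k$. We consider only situations with fewer than $H$ steps.

For a situation $g$, define the rounded cost functions
$$\hat\kappa_k(g)(a)=\frac1\beta\left\lfloor\ln\frac{\max_{a'}\sigma_k(g)(a')}{\sigma_k(g)(a)}\right\rfloor.$$
Thanks to the smoothing, these costs take $O(\beta)$ possible values. They satisfy
$$\frac{e^{-\beta\hat\kappa_k(g)(a)}}{eA}\le\sigma_k(g)(a)\le e^{-\beta\hat\kappa_k(g)(a)}.\tag{7}$$

The *stamp* of $g$ consists of its number of steps, its last vertex $v$, and its rounded cost functions. Its *trace* is defined recursively. If $v=v_0$, it is the stamp alone. Otherwise, let $g'$ be the situation from which $v$ was entered for the first time along $g$, and let $a$ be the action profile played there. Then
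$$\mathrm{trace}(g)=(\mathrm{trace}(g'),\,a,\,\mathrm{stamp}(g)).$$
The vertices of a trace have strictly increasing times of first visit, so they are distinct. The number $J$ of traces is therefore $\beta^{O(1)}$.

**Escapes.** Fix a player $i$, and let $\delta=\varepsilon+C\ln\beta/\beta$. None of the constants below depends on $C$, which we take large enough for all of them.

If $i$ is an optimist, put $\sigma'_i=\sigma_i$. If $i$ is a pessimist, let $\sigma'_i$ be $\sigma_i$ conditioned, in each situation, on the actions of probability at least $1/\beta$. Put $\mathbb P'=\mathbb P_{\sigma_{-i},\sigma_i'}$. For all the situations we consider,
$$\mathbb P'(g)\le(1-A/\beta)^{-H}\,\mathbb P(g)=O(1)\cdot\mathbb P(g).\tag{8}$$

We designate some traces as *escapes*, by induction on the time in their last stamp. For a trace θ, let $F_\theta$ be the set of situations with trace θ such that no strictly earlier situation along them has an escape as its trace. Put $c(\theta)=-\frac1\beta\ln\mathbb P'(F_\theta)$.

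If $i$ is an optimist, there are no escapes. If $i$ is a pessimist, let $v$ and $\hat\kappa$ be the vertex and the costs in the last stamp of θ. Then θ is an escape if there is an action $a_i$ such that
$$\mathsf{val}_i(w)+c(\theta)+\hat\kappa_{-i}(a)>z_i+\delta\qquad\text{for all }a_{-i}\text{ and all }w\in\mathsf{Succ}(v,a).$$

Let $i$ follow $\sigma'_i$ until the first escape, play such an action there, and then use the positional strategy of Lemma 8(b). By (7), each escape contributes at most $Ae^{-\beta\delta}$ to the expectation of $\omega_i$. For $C$ large, all escapes together contribute at most $e^{-\beta\varepsilon}/8$. So do the plays of more than $H$ steps.

The whole expectation is at least $e^{-\beta\varepsilon}/2$, by (5) for an optimist and by (6) for a pessimist. Hence there are a trace θ that is not an escape, an action profile $a$ and a terminal $t$ with
$$\mathbb P'(F_\theta\,a\,t)\,\omega_i(t)\ge\frac{e^{-\beta\varepsilon}}{4JAN}.\tag{9}$$

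**The anchor.** Let $(m_r,u_r,\hat\kappa^r)$, for $r<\ell$, be the stamps of θ, and let $a^0,\dots,a^{\ell-2}$ be its action profiles. Put $a^{\ell-1}=a$ and $u_\ell=t$. Let $\theta_r$ be the prefix of θ that ends with its stamp of index $r$, and put
$$c_r=c(\theta_r)\quad(r<\ell),\qquad c_\ell=-\tfrac1\beta\ln\mathbb P'(F_\theta\,a\,t).$$
Take $\kappa_k^r=\hat\kappa^r_k$, except that if $i$ is a pessimist, $\kappa_i^r$ is as required by Definition 10.

By the definition of traces, each member of $F_{\theta_{r+1}}$ extends a member of $F_{\theta_r}\,a^r\,u_{r+1}$. As $F_\theta$ is nonempty, no $\theta_r$ is an escape, which gives (A4). The same inclusion and the upper bound in (7) give (A1). Inequality (9) gives (A3).

For (A2), fix $r<\ell$, a profile $a$ of finite cost, and $w\in\mathsf{Succ}(u_r,a)$. Put $F=F_{\theta_r}\,a\,w$.

If $i$ is a pessimist, then $a_i=a_i^r$. This action has positive probability under $\sigma'_i$ at some member of $F_{\theta_r}$. By (7), $\hat\kappa^r_i(a_i^r)\le\ln\beta/\beta$. So for either kind of player $i$, (8) and the lower bound in (7) give
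$$\mathbb P(F)\ge\beta^{-O(1)}\,e^{-\beta(c_r+\kappa^r(a))}.$$

For an optimist $j$, let $\tau_j$ play $a_j^{r'}$ at time $m_{r'}$ if the vertex is $u_{r'}$, for each $r'<r$. Let it play $a_j$ at time $m_r$ if the vertex is $u_r$, and follow $\sigma_j$ otherwise. These times are distinct. At each of them, every $h\in F$ has the corresponding stamp and contains the corresponding action. By (7),
$$\mathbb P_{\sigma_{-j},\tau_j}(h)\ \ge\ \mathbb P(h)\,\exp\Big(\beta\kappa_j^r(a_j)+\beta\sum_{r'<r}\kappa_j^{r'}(a_j^{r'})\Big)\ \ge\ \beta^{-O(1)}\,e^{-\beta d_j^{r,a}}\,\mathbb P(h\mid F).$$
Claim 20 therefore applies with the load $d^{r,a}+O(\ln\beta/\beta)$. For $C$ large, $w$ is $(z,d^{r,a}+\delta)$-safe, which is (A2). ∎
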